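\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\bf On the Long-Term Memory of Spherical Spin Glasses with Power-Law Correlations at Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field equations for gradient descent from a random configuration in a two-parameter family of spherical spin glasses with continuous replica symmetry breaking. The covariance satisfies $\xi''(q)=(1-aq)^{-\nu}$, with $0<a<1$ and $0<\nu<2$. No ansatz is made on the solution.

We prove that the remanent magnetization lies, at all times, between two powers of the excess energy, and that it is bounded below by an inverse power of $\log t$. Hence these systems either remember their initial condition forever or forget it at most logarithmically fast.

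In this family weak ergodicity breaking, weak long-term memory, convergence to the ground-state energy, and convergence of the generalized susceptibilities of order $r\ge2$ to Parisi's values are all equivalent. They imply asymptotic ultrametricity. We do not decide whether they hold.
\end{abstract}

\section{Introduction}

The equilibrium of mean-field spin glasses is by now a chapter of mathematics. Their relaxation after a quench is not. The limit $N\to\infty$ gives closed equations for spherical models \cite{CK93,BDG06}, but little has been proved about their solution at large times and low temperatures. The quadratic model is exactly solvable \cite{CD,BDG01}. For the pure $p$-spin models Sellke identified the asymptotic energy in the low temperature limit \cite{Se}. None of these models has continuous replica symmetry breaking.

For models that do, the reference picture is the one proposed by Cugliandolo and Kurchan for the Sherrington--Kirkpatrick (SK) model \cite{CK94}, and by Franz and M\'ezard for a particle in a random potential with power-law correlations \cite{FM}. Ref.~\cite{CK94} starts from six assumptions. The first two say that the system forgets any finite part of its past. The other four prescribe the form of the solution: a separation of time scales, a fluctuation-dissipation ratio depending only on the correlation, a triangle relation, and monotonicity of that ratio. The outcome is that the energy and the generalized susceptibilities tend to their equilibrium values, and that the configurations at large times are ultrametric.

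The hypothesis of forgetting has since become controversial. Simulations of the SK model \cite{Be} and numerical solutions of mixed spherical models \cite{FFR,FZ,LSD,CR} point to a correlation with the initial state that does not vanish. Folena and Zamponi stress that data of this kind cannot exclude a crossover to a very slow decay \cite{FZ}. On the other side, Lang, Citro, Leuzzi and Ricci-Tersenghi have recently constructed asymptotic solutions for gradient descent which do forget, and which reach the algorithmic bound on the energy in the continuous phase \cite{LCLR}. They assume ultrametricity and local equilibration.

Two questions are therefore open. Does forgetting {\em by itself} force the conclusions of Ref.~\cite{CK94}, or could the system forget while staying above the equilibrium energy, as the $p$-spin model is predicted to do? And how fast can it forget?

We answer both at zero temperature, for the spherical version of the model of Ref.~\cite{FM}. Forgetting alone forces the ground-state energy, Parisi's susceptibilities of order $r\ge2$, and ultrametricity. It cannot be faster than an inverse power of $\log t$. The family comes arbitrarily close to the quadratic model, whose remanent magnetization decays as $t^{-3/4}$ \cite{CD}, so an arbitrarily small perturbation destroys that power law. To our knowledge no such bounds on the memory have been proved for a model with continuous breaking.

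The main tool is an exact representation of the remanent magnetization as an average over a random walk that runs backwards in time. In this family the walk is rewarded at a rate proportional to the excess energy, up to a term that we can control.

The model is defined in Section 2 and the results are stated in Section 3. Section 4 rewrites the equations as a gradient flow on a fixed Hilbert space. Section 5 describes the geometry of the low energy configurations. In Section 6 we derive the representation, and in Section 7 we prove the theorems. We end with a discussion of their scope. Two technical proofs are given in the Appendices.

\section{The relaxational dynamics of the model}

The spins satisfy $\sum_i s_i^2=N$. The Hamiltonian is centred and Gaussian, with $\overline{H({\bf s})H({\bf s}')}=N\xi({\bf s}\cdot{\bf s}'/N)$. We take $\xi(0)=\xi'(0)=0$ and
\begin{equation}
\xi''(q)=(1-aq)^{-\nu},\qquad 0<a<1,\quad 0<\nu<2 .
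\label{model}
\end{equation}
This is a mixture of $p$-spin interactions with all $p\ge2$. Since
$1-aq=1-a+a|{\bf s}-{\bf s}'|^2/2N$, it is the long-range random potential of Ref.~\cite{FM}, restricted to the sphere and with its random-field component removed. Throughout, $c$ and $K$ denote positive constants that depend only on $a$ and $\nu$ and may change from line to line.

The system starts from a random configuration and follows gradient descent. For $N\to\infty$ the correlation $C(t,t')=C(t',t)$ and the response $G(t,t')$ obey, for $t\ge t'\ge0$,
\begin{align}
\partial_tG(t,t')&=-\mu(t)G(t,t')+\int_{t'}^t du\,\Sigma(t,u)G(u,t'),
\label{geq}\\
\partial_tC(t,t')&=-\mu(t)C(t,t')+\int_0^t du\,\Sigma(t,u)C(u,t')
+\int_0^{t'}du\,\xi'(C(t,u))G(t',u),
\label{ceq}\\
\mu(t)&=\int_0^t du\,\big[\xi'(C(t,u))G(t,u)+\Sigma(t,u)C(t,u)\big],
\label{mueq}
\end{align}
where $\Sigma(t,u)=\xi''(C(t,u))G(t,u)$ and $C(t,t)=G(t,t)=1$ \cite{CK93,FZ}. Our theorems are statements about these equations. They have a unique continuous solution with $|C|\le1$, and it satisfies $C\ge0$ and $G>0$ (Appendix A). The energy density is $-E(t)$, with
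\begin{equation}
E(t)=\int_0^t du\,\xi'(C(t,u))G(t,u).
\label{energy}
\end{equation}
The generalized susceptibilities of Refs.~\cite{CK93,CK94} are
\[
I^r(t)=r\int_0^t du\,C^{r-1}(t,u)G(t,u).
\]

The function $\chi_*(q)=\xi''(q)^{-1/2}=(1-aq)^{\nu/2}$ is strictly concave. The ground state therefore has continuous replica symmetry breaking, with order parameter $X(q)=-\chi_*'(q)$ and energy density $-E_*$ \cite{CS,Su}. The static energy and susceptibilities, and the marginal value of the multiplier, are given by
\begin{equation}
E_*=\int_0^1 dq\,\sqrt{\xi''(q)},\quad
I_*^r=r\Big[\chi_*(1)+\int_0^1dq\,q^{r-1}X(q)\Big],\quad
\mu_*=2\sqrt{\xi''(1)} .
\label{static}
\end{equation}
The proofs use (\ref{static}) only as definitions. We write
\[
\Delta(t)=E_*-E(t)
\]
for the excess energy. We shall see that it is positive and non-increasing.

\section{Weak Ergodicity Breaking}

The first two assumptions of Ref.~\cite{CK94} are:

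\medskip
{\it i.} Weak ergodicity breaking: $C(t,t')\to0$ as $t\to\infty$, for each fixed $t'$.

{\it ii.} Weak long-term memory: $\int_0^{t'}du\,G(t,u)\to0$ as $t\to\infty$, for each fixed $t'$.
\medskip

\noindent We assume neither. The following three results hold for the solution of (\ref{geq})--(\ref{mueq}) with the covariance (\ref{model}). The first says that the remanent magnetization $C(t,0)$ measures the distance to the ground-state energy.

\begin{theorem}
There is a finite $\alpha=\alpha(a,\nu)$ such that, for all $t\ge0$,
\[
c\,\Delta(t)^{\alpha}\le C(t,0)\le\sqrt{2\Delta(t)} .
\]
\end{theorem}

The second limits the speed of forgetting.

\begin{theorem}
For all $t\ge t'\ge0$,
\[
C(t,0)\ge\frac{c}{\log^{6\alpha}(2+t)},\qquad
C(t,t')\ge\frac{c}{\log^{12\alpha}(2+t)} .
\]
\end{theorem}

The third leaves only two scenarios.

\begin{theorem}
The following are equivalent:

(a) $C(t,0)\to0$;

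(b) weak ergodicity breaking;

(c) weak long-term memory;

(d) $E(t)\to E_*$;

(e) $I^r(t)\to I_*^r$ for every integer $r\ge2$.

\noindent If they hold, then
\begin{equation}
C(t_1,t_3)\ge\min\{C(t_1,t_2),C(t_2,t_3)\}-o(1)
\label{um}
\end{equation}
as $\min(t_1,t_2,t_3)\to\infty$, uniformly and for any ordering of the three times. If they fail, then $\inf_{t,t'}C(t,t')>0$.
\end{theorem}

Statement (e) is the zero temperature form of the equality $P_d(q)=P(q)$ of Ref.~\cite{CK94}, tested on the moments of order at least two.

\section{The Equations as a Gradient Flow}

Iterations with Gaussian couplings are naturally expanded on trees \cite{BLM,JP}. We use a deterministic version of this idea.

Let ${\cal T}$ be the set of finite ordered rooted trees. Its elements are the single vertex $e$ and the trees $[\tau_1,\dots,\tau_k]$, $k\ge1$, whose root carries the subtrees $\tau_1,\dots,\tau_k$. We work in $\ell^2({\cal T})$, and also write $e$ for the corresponding basis vector. Expand $\xi'(q)=\sum_{k\ge1}\gamma_k^2q^k$ with $\gamma_k>0$. For $|x|\le1$ define the vector $z(x)$ by
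\[
z(x)_e=0,\qquad z(x)_{[\tau_1,\dots,\tau_k]}=\gamma_k\,x_{\tau_1}\cdots x_{\tau_k} .
\]
Let $J_x$ be the derivative of $z$ at $x$. Then $J_x^*e=0$ and
\begin{equation}
\la z(x),z(x')\ra=\xi'(\la x,x'\ra),\qquad
J_x^*z(x')=\xi''(\la x,x'\ra)\,x' ,
\label{kernel}
\end{equation}
the second identity being the gradient of the first. Put
\[
h(x)=\la x,z(x)\ra,\qquad\text{so that}\qquad \nabla h(x)=z(x)+J_x^*x .
\]
The $\gamma_k$ decay exponentially, so each derivative of $h$ is bounded on the unit ball. Consider the gradient ascent on the unit sphere,
\begin{equation}
\dot x_t=\nabla h(x_t)-\mu(t)x_t,\qquad \mu(t)=\la x_t,\nabla h(x_t)\ra,\qquad x_0=e .
\label{flow}
\end{equation}

\begin{lemma}\label{rep}
The vector $x_t$ has non-negative coordinates. The solution of (\ref{geq})--(\ref{mueq}) has the multiplier $\mu$ of (\ref{flow}), the correlation $C(t,t')=\la x_t,x_{t'}\ra$, and a response $G>0$ with
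\begin{equation}
x_t=G(t,0)\,e+\int_0^tdu\,G(t,u)\,z(x_u).
\label{duhamel}
\end{equation}
\end{lemma}

The proof is in Appendix A. It follows that $0\le\mu\le K$ and
\begin{equation}
C(t,0)=G(t,0),\quad C(t,t')\ge C(t,0)C(t',0),\quad E(t)=h(x_t),\quad \dot\Delta=-|\dot x_t|^2 .
\label{basic}
\end{equation}

\section{Triangle Relations}

\subsection{The basic inequality}

The bound $h\le E_*$ on the unit sphere is the counterpart of the algorithmic threshold of Refs.~\cite{Su,AMS,HS}. We need it with a remainder.

Let $P_n$ project on the trees of height at most $n$, where $e$ has height $0$ and $P_{-1}=0$. Note that $P_{n+1}z(x)=z(P_nx)$. For a unit vector $x$ put
\[
F_n=|P_nx|^2,\qquad f_n=F_n-F_{n-1},\qquad w(q)=\sqrt{\xi''(q)} .
\]
Let $W$ be multiplication by $w(F_{n-1})$ on the trees of height $n$. Then $1\le W\le w(1)$.

\begin{lemma}\label{square}
For every unit vector $x$,
\[
2\,[E_*-h(x)]\ge\frac{a\nu}{4}\sum_{n\ge0}f_n^2+\big|W^{1/2}x-W^{-1/2}z(x)\big|^2 .
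\]
\end{lemma}

\begin{proof}
With $z=z(x)$,
\[
2h(x)=\la x,Wx\ra+\la z,W^{-1}z\ra-|W^{1/2}x-W^{-1/2}z|^2 .
\]
The first term, $\sum_nw(F_{n-1})f_n$, is a lower Riemann sum for $E_*$. Since $w'\ge a\nu/2$, it is at most $E_*-\frac{a\nu}{4}\sum f_n^2$. The second term is
\[
\sum_{n\ge0}\frac{\xi'(F_n)-\xi'(F_{n-1})}{w(F_n)}
=\sum_{n\ge0}\int_{F_{n-1}}^{F_n}dq\,\frac{w(q)^2}{w(F_n)}\le E_* .\qedhere
\]
\end{proof}

Keeping only the coordinate $e$ in the square gives
\begin{equation}
0<C(t,0)^2\le2\Delta(t).
\label{upper}
\end{equation}
This is the upper bound of Theorem 1. In particular $\Delta>0$, and by (\ref{basic}) and Cauchy--Schwarz,
\begin{equation}
2\,[1-C(v,u)]=|x_v-x_u|^2\le(v-u)\,\Delta(u),\qquad u\le v .
\label{speed}
\end{equation}

\subsection{Generalized susceptibilities}

\begin{lemma}\label{susc}
For each $r\ge2$ there is $K_r$ such that $|I^r(t)-I^r_*|\le K_r\sqrt{\Delta(t)}$. Moreover there is $\eta_0\in(0,1)$ such that
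\begin{equation}
\int_0^tdu\,[\xi''(C(t,u))-1]\,G(t,u)\,{\bf 1}\{C(t,u)\le\tfrac12\}\ge c
\quad\text{whenever }\Delta(t)\le\eta_0 .
\label{far}
\end{equation}
\end{lemma}

\begin{proof}
Let $k=r-1$, $x=x_t$, and let $z_k$ be the part of $z=z(x)$ on the trees whose root has $k$ children. By (\ref{duhamel}), $\gamma_k^2I^r/r=\la x,z_k\ra$. By Lemma \ref{square}, $|x-W^{-1}z|\le\sqrt{2\Delta}$. Also
\[
\gamma_k^{-2}\la W^{-1}z,z_k\ra=\sum_{n\ge0}(F_n^k-F_{n-1}^k)\,\chi_*(F_n).
\]
This sum differs from $\int_0^1dq\,kq^{k-1}\chi_*(q)=I^r_*/r$ by at most $Kk\sum f_n^2\le Kk\Delta$. The first claim follows.

The measure $m=\chi_*(1)\delta_1+X(q)dq$ has a positive density on $(0,\frac12)$. Hence there is a polynomial $\pi$ with $\pi\le{\bf 1}_{[0,1/2]}$ on $[0,1]$ and $\int q\,\pi(q)\,dm>0$. Since $\xi''(q)-1\ge a\nu q$, the left side of (\ref{far}) is at least
\[
a\nu\int_0^tdu\,G\,C\,\pi(C)\ge a\nu\int q\,\pi(q)\,dm-K\sqrt{\Delta(t)} .\qedhere
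\]
\end{proof}

Thus a low energy configuration keeps a finite part of its memory on configurations that are far from it.

\subsection{Ultrametric relations}

A link between equilibration of the energy and dynamical ultrametricity was argued by Franz, M\'ezard, Parisi and Peliti \cite{FMPP}. Here it takes a quantitative form.

\begin{lemma}\label{ultra}
If $\Delta(s)\le\eta\le1$, then for all $t_1,t_2,t_3\ge s$
\begin{equation}
C(t_1,t_3)\ge\min\{C(t_1,t_2),C(t_2,t_3)\}-K\eta^{1/6},
\label{tri}
\end{equation}
and for $s\le u\le v$
\begin{equation}
1-C(v,u)\le K\eta^{1/6}\log(2+v-u).
\label{chain}
\end{equation}
\end{lemma}

\begin{proof}
Let $x,x'$ be two configurations taken after time $s$. Put
\[
Q_n=\la P_nx,x'\ra,\qquad q_n=Q_n-Q_{n-1}\ge0,\qquad d_n=|P_n(x-x')| .
\]
Lemma \ref{square} gives $\sum q_n^2\le\sum f_nf_n'\le K\eta$, and also
\[
\sum_nw(F_{n-1})w(F'_{n-1})\,q_n=\la Wx,W'x'\ra\le\xi'(\la x,x'\ra)+K\sqrt\eta .
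\]
Because $\xi''$ is log-convex and $\xi'''\ge a\nu$,
\[
w(F_n)w(F_n')\ge\xi''\Big(\frac{F_n+F_n'}2\Big)=\xi''\Big(Q_n+\frac{d_n^2}2\Big)\ge\xi''(Q_n)+\frac{a\nu}2d_n^2 .
\]
On the other hand, Taylor's formula gives
$\xi'(\la x,x'\ra)\le\sum\xi''(Q_{n-1})q_n+K\sum q_n^2$. Therefore
\begin{equation}
\sum_nd_{n-1}^2\,q_n\le K\sqrt\eta .
\label{branch}
\end{equation}

Let $n=n(x,x')$ be the least $n\ge-1$ with $\sum_{j>n+1}q_j<\eta^{1/6}$. We claim that
\begin{equation}
\la x,x'\ra-Q_n\le K\eta^{1/6},\qquad d_n\le K\eta^{1/6} .
\label{level}
\end{equation}
The first bound holds because $q_{n+1}\le K\sqrt\eta$. The second is trivial if $n=-1$. Otherwise $\sum_{j>n}q_j\ge\eta^{1/6}$, and since $d_j$ is non-decreasing, (\ref{branch}) gives $d_n^2\le K\eta^{1/3}$.

Now take three configurations $x,x',x''$. By symmetry we may suppose that $n=n(x,x')\le n(x',x'')$. Positivity of the coordinates and (\ref{level}), applied to both pairs, give
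\[
\la x,x''\ra\ge\la P_nx,x''\ra\ge\la P_nx,x'\ra-|P_n(x'-x'')|\ge\la x,x'\ra-K\eta^{1/6} .
\]
This is (\ref{tri}).

For (\ref{chain}) we use the bisection argument familiar from Gromov's hyperbolic spaces. If $v-u\le1$, then $1-C(v,u)\le\eta/2$ by (\ref{speed}). Applying (\ref{tri}) at the midpoint shows, by induction on $j$, that $1-C(v,u)\le\eta/2+jK\eta^{1/6}$ whenever $v-u\le2^j$.
\end{proof}

\section{The Equation for the Response}

\subsection{A sum rule}

We separate the contribution of the two-spin interaction:
\[
\Sigma=G+\Gamma,\qquad \Gamma(t,u)=[\xi''(C(t,u))-1]\,G(t,u)\ge0 .
\]
Put $\kappa=a(2-\nu)>0$. The covariance (\ref{model}) satisfies
\begin{equation}
\xi''(q)-1=a\,[\xi'(q)+q\xi''(q)]-\kappa\,\xi'(q),
\label{ode}
\end{equation}
since both sides vanish at $q=0$ and have the same derivative. By (\ref{mueq}) and (\ref{energy}),
\[
\int_0^tdu\,\Gamma(t,u)=a\mu(t)-\kappa E(t)\le K .
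\]
Direct integration gives $(1-a)\mu_*+\kappa E_*=2$. Hence
\begin{equation}
V(t)\equiv2-\mu(t)+\int_0^tdu\,\Gamma(t,u)=\kappa\,\Delta(t)+(1-a)\,[\mu_*-\mu(t)] .
\label{sumrule}
\end{equation}
This identity is exact at all times.

\subsection{A walk into the past}

Let $\omega_\sigma$ be the Markov process that starts at $\omega_0=t$, decreases at unit speed, and jumps from $v$ to $du\subset(0,v)$ at rate $\Gamma(v,u)\,du$. Its total jump rate is bounded. It reaches $0$ at a time $\zeta\le t$. We write $\Ex_t$ and $\mathbb P_t$ for its expectation and its law.

\begin{lemma}\label{fk}
Let $\varrho$ be the semicircle law on $[-2,2]$ and let $\phi(\zeta)=\int\varrho(d\lambda)\,e^{(\lambda-2)\zeta}$. Then
\begin{equation}
C(t,0)=\Ex_t\Big[\phi(\zeta)\,\exp\int_0^\zeta d\sigma\,V(\omega_\sigma)\Big].
\label{walk}
\end{equation}
\end{lemma}

\begin{proof}
In this proof a product of causal kernels means their composition. Let $Y_\lambda(t,t')$ solve the linear equation
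\[
\partial_tY_\lambda=(\lambda-\mu(t))Y_\lambda+\Gamma Y_\lambda,\qquad Y_\lambda(t',t')=1 .
\]
Then $Y_\lambda=\sum_{n\ge0}\lambda^nY_0^{n+1}$, and the series converges factorially on bounded time intervals. The even moments of $\varrho$ are the Catalan numbers, so
\[
Y\equiv\int\varrho(d\lambda)\,Y_\lambda=\sum_{n\ge0}{\rm Cat}_n\,Y_0^{2n+1} .
\]
By the Catalan recursion, $Y=Y_0+Y_0YY$. Eq.~(\ref{geq}) with $\Sigma=G+\Gamma$ says that $G$ solves the same Volterra equation. By uniqueness, $G=Y$.

Conditioning on the first jump shows that
\[
\Ex_t\exp\int_0^\zeta d\sigma\,[\lambda-2+V(\omega_\sigma)]
\]
solves the equation of $Y_\lambda(t,0)$, with the same initial value. The two are therefore equal. Integrating over $\lambda$ and using $C(t,0)=G(t,0)$ gives (\ref{walk}).
\end{proof}

The semicircular structure of (\ref{geq}) was studied by Guionnet and Mazza \cite{GM}. The point of (\ref{walk}) is that only the two-spin part is resummed. The square-root edge of $\varrho$ gives
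\begin{equation}
\phi(\zeta)\ge c\,(1+\zeta)^{-3/2} .
\label{edge}
\end{equation}
A long walk thus pays only a power of $\zeta$, while the term $\kappa\Delta$ in (\ref{sumrule}) rewards it exponentially.

\subsection{Overshoots of the multiplier}

The last term of (\ref{sumrule}) has the wrong sign when $\mu>\mu_*$. We do not know that this never happens, so we must bound its effect. The first step is that an overshoot requires dissipation.

\begin{lemma}\label{over}
For all $t$, $\ [\mu(t)-\mu_*]_+^{5/2}\le K|\dot x_t|^2$.
\end{lemma}

This is proved in Appendix B. The second step is that dissipation cannot be switched on quickly.

\begin{lemma}\label{slow}
For all $t$, $\ \frac{d}{dt}|\dot x_t|^2\le K\sqrt{\Delta(t)}\,|\dot x_t|^2$.
\end{lemma}

\begin{proof}
We may suppose that $\dot x_t\ne0$. Put $v=\dot x_t/|\dot x_t|$ and $f(\theta)=h(x_t\cos\theta+v\sin\theta)$. Differentiating (\ref{flow}) gives $\frac d{dt}|\dot x_t|^2=2f''(0)|\dot x_t|^2$. Lemma \ref{square} gives $f\le E_*$, and $|f''''|\le K$. Hence
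\[
\theta^2f''(0)\le f(\theta)+f(-\theta)-2f(0)+K\theta^4\le2\Delta+K\theta^4 .
\]
Take $\theta=\Delta^{1/4}$.
\end{proof}

Define
\[
B(u)=\Big[(1-a)(\mu(u)-\mu_*)-\frac\kappa2\Delta(u)\Big]_+,\qquad
Z=\int_0^\zeta d\sigma\,B(\omega_\sigma).
\]
Then $V\ge\frac\kappa2\Delta-B$. Since $\Delta(\omega_\sigma)\ge\Delta(t)$, eqs.~(\ref{walk}) and (\ref{edge}) yield
\begin{equation}
C(t,0)\ge c\,\Ex_t\Big[(1+\zeta)^{-3/2}\,e^{\kappa\Delta(t)\zeta/2}\,e^{-Z}\Big].
\label{lower}
\end{equation}

\begin{lemma}\label{loss}
For all $t$, $\ \Ex_tZ\le K+K\log(E_*/\Delta(t))$.
\end{lemma}

\begin{proof}
Divide time into windows $L_j=[s_j,s_{j+1}]$, with
\[
s_0=0,\qquad \Delta_j=\Delta(s_j),\qquad s_{j+1}=s_j+\Delta_j^{-1/2} .
\]

We first show that the walk spends an expected time at most $K$ in each window. If $\Delta_j>\eta_0$, the window has bounded length. If $\Delta_j\le\eta_0$, then (\ref{speed}) gives $C>\frac12$ between any two times of $L_j$. By (\ref{far}) the walk then jumps out of $L_j$ at rate at least $c$, and it never returns.

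Next we bound $B$ on each window. We always have $B\le K$. Where $B>0$ we have $\mu-\mu_*\ge c\Delta$, so Lemma \ref{over} gives
\[
B(u)\le K\,|\dot x_u|^2\,\Delta(u)^{-3/2} .
\]
Let $j\ge1$, $u\in L_j$ and $v\in L_{j-1}$. Then $\int_v^u\sqrt\Delta\le2$, so Lemma \ref{slow} gives $|\dot x_u|^2\le K|\dot x_v|^2$. Averaging over $v$,
\[
|\dot x_u|^2\le K\sqrt{\Delta_{j-1}}\,(\Delta_{j-1}-\Delta_j).
\]
For $s_j\le t$ put $\Delta_j^+=\Delta(\min(s_{j+1},t))$. We claim that
\[
\sup_{L_j\cap[0,t]}B\le K\log(\Delta_{j-1}/\Delta_j^+).
\]
If $\Delta_j^+\ge\Delta_{j-1}/2$, the two preceding bounds give $B\le K(1-\Delta_j/\Delta_{j-1})$, which implies the claim. Otherwise the logarithm exceeds $\log2$, and $B\le K$ suffices.

The sum of these logarithms over $j\ge1$ is at most $2\log(\Delta_0/\Delta(t))$, with $\Delta_0=E_*$. The window $L_0$ contributes at most $K$.
\end{proof}

\section{Long-Term Memory}

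\begin{proof}[Proof of Theorem 1]
The upper bound is (\ref{upper}). For every $\zeta\ge0$,
\[
(1+\zeta)^{-3/2}e^{\kappa\Delta\zeta/2}\ge c\,\Delta^{3/2} .
\]
By (\ref{lower}), Jensen's inequality and Lemma \ref{loss},
\[
C(t,0)\ge c\,\Delta(t)^{3/2}\,e^{-\Ex_tZ}\ge c\,\Delta(t)^{\alpha} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2]
Fix $t$ and put $\eta=[A\log(2+t)]^{-6}$. Choose the constant $A$ so large that $\eta\le\eta_0$ and that the right side of (\ref{chain}) is less than $\frac12$ whenever $v-u\le t$. We show that $C(t,0)\ge c\eta^\alpha$.

If $\Delta(t)\ge\eta$, this is Theorem 1. Otherwise, since $\Delta(0)=E_*>1$, there is $s<t$ with $\Delta(s)=\eta$. By Theorem 1,
\begin{equation}
G(u,0)\ge c\,\eta^\alpha\qquad\text{for }u\le s .
\label{early}
\end{equation}
Let $v\in[s,t]$. By (\ref{chain}), every $u\le v$ with $C(v,u)\le\frac12$ lies before $s$. Then (\ref{far}) gives $\int_0^sdu\,\Sigma(v,u)\ge c$. Inserting this and (\ref{early}) in (\ref{geq}),
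\[
\partial_vG(v,0)\ge-K\,G(v,0)+c\,\eta^\alpha,\qquad s\le v\le t .
\]
Together with (\ref{early}) at $u=s$, this gives $G(t,0)\ge c\eta^\alpha$.

The bound on $C(t,t')$ follows from $C(t,t')\ge C(t,0)C(t',0)$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $\Delta_\infty=\lim\Delta(t)$. We show that all five statements hold if $\Delta_\infty=0$ and that all five fail if $\Delta_\infty>0$. For (d) this is the definition.

{\em Suppose that $\Delta_\infty=0$.} Then (a) follows from (\ref{upper}), (e) from Lemma \ref{susc}, and (\ref{um}) from (\ref{tri}). By Lemma \ref{square}, $|P_nx_t|\to0$ for each $n$. So $x_t$ tends weakly to zero, which gives (b). For $t\ge u$, the function $G(t,0)$ obeys the linear equation of $G(t,u)$ with an additional non-negative source. Therefore
\[
G(t,0)\ge G(t,u)\,G(u,0)\ge G(t,u)\,e^{-Ku},
\]
and (c) follows from (a).

{\em Suppose that $\Delta_\infty>0$.} Theorem 1 and (\ref{basic}) give $\inf C>0$, so (a) and (b) fail. We have $E=\sum_k\gamma_k^2I^{k+1}/(k+1)$, and the same relation holds between $E_*$ and the $I_*^{k+1}$. Since $I^{k+1}/(k+1)\le I^2/2\le E_*$, dominated convergence shows that (e) would imply (d). So (e) fails.

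It remains to treat (c). By Lemma \ref{loss} there is $M$ with $\mathbb P_t(Z\le M)\ge\frac34$ for all $t$. The left side of (\ref{lower}) is at most one, so $\mathbb P_t(Z\le M,\ \zeta>M')\le\frac14$ for some $M'$ independent of $t$. Hence $f(t)=\Ex_te^{-\zeta}$ is bounded away from zero. This function solves
\[
\dot f(t)=-f(t)+\int_0^tdu\,\Gamma(t,u)\,[f(u)-f(t)] .
\]
Let $\bar f=\limsup f>0$. If (c) held, any fixed interval of $u$ would contribute $o(1)$ to the integral, because $\Gamma\le KG$. We would then have
\[
\dot f\le-f+K\,[\bar f-f]_++o(1).
\]
At large times this forces $\dot f\le-\bar f/2$ whenever $f$ is close to $\bar f$, which contradicts the definition of $\bar f$. So (c) fails.
\end{proof}

\section{Discussion}

Two mechanisms protect the memory, one for each range of energies. While the excess energy is appreciable, the sum rule makes the response equation amplify the past, and $C(t,0)$ cannot be small. Once the excess energy is small, the configurations are nearly ultrametric and a finite displacement takes a time exponential in $\Delta^{-1/6}$. A finite part of the response must nevertheless sit on distant configurations, so it stays on old ones.

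The sign of $\kappa$ is essential. It is positive exactly when $\chi_*$ is strictly concave, which is the static condition for continuous breaking. For $\nu>2$ the sum rule still holds, but the excess energy damps the memory instead of amplifying it. This agrees with the distinction drawn in Ref.~\cite{CK94} between the SK model and the $p$-spin model with its threshold.

The exponent $\alpha$ is not explicit only because of Lemma \ref{loss}. If $\mu(t)\le\mu_*$ at all times, then $Z=0$, one can take $\alpha=3/2$, and $C(t,0)\ge c/\log^9(2+t)$. We have not proved that inequality for $\mu$.

\section{Conclusions}

For gradient descent in the family (\ref{model}), either of the two hypotheses of forgetting in Ref.~\cite{CK94} implies the static energy, the static susceptibilities of order $r\ge2$, and ultrametricity. No assumption on the form of the solution is needed. Unconditionally, the correlation with the past is bounded below by an inverse power of $\log t$, so a power-law decay to zero is excluded.

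We fall short of deciding between the two scenarios of Theorem 3. By Theorem 1 this amounts to deciding whether the single number $\Delta_\infty$ vanishes. The ultrametricity we obtain does not say which side of a triangle of ordered times is the longest, and we have no result on $I^1$.

Positive temperatures, the SK model and the two-term mixtures of Refs.~\cite{FZ,LCLR} are not covered. The representation (\ref{walk}) holds for any mixture normalized by $\xi''(0)=1$. What is particular to our family is the identity (\ref{ode}), which expresses $V$ through the energy and the multiplier. A lower bound on $V$ along the walk for other covariances would be the natural next step.

\appendix

\section{Construction of the solution}

We prove Lemma \ref{rep}. The flow (\ref{flow}) exists for all times, since its vector field is Lipschitz and tangent to the sphere. The map $\nabla h$ preserves non-negative vectors. Local Picard iteration for $x_t\exp\int_0^t\mu$ therefore shows that $x_t$ is non-negative. Hence $\mu\ge0$, and $C(t,t')=\la x_t,x_{t'}\ra$ lies in $[0,1]$.

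With these $\mu$ and $C$, define $G$ by the integrated form of (\ref{geq}),
\[
G(t,t')=e^{-\int_{t'}^t\mu}+\int_{t'}^tdv\,e^{-\int_v^t\mu}\int_{t'}^vdu\,\xi''(C(v,u))\,G(v,u)\,G(u,t').
\]
The iterates starting from zero increase. They are dominated, term by term, by the convergent series $\sum_n{\rm Cat}_n\,\xi''(1)^n(t-t')^{2n}/(2n)!$. This gives a continuous positive solution for all times.

Let $y_t$ be the right side of (\ref{duhamel}). By (\ref{geq}) and (\ref{kernel}),
\[
\dot y_t=-\mu y_t+z(x_t)+\int_0^tdu\,\Sigma(t,u)\,y_u,\qquad
J_{x_t}^*y_t=\int_0^tdu\,\Sigma(t,u)\,x_u .
\]
The difference $\delta_t=x_t-y_t$ thus satisfies $\delta_0=0$ and
\[
\dot\delta_t=-\mu\delta_t+J_{x_t}^*\delta_t+\int_0^tdu\,\Sigma(t,u)\,\delta_u .
\]
It vanishes by Gronwall's lemma, which proves (\ref{duhamel}). The scalar product of the equation for $y_t=x_t$ with $x_{t'}$ is (\ref{ceq}). Its scalar product with $x_t$ is (\ref{mueq}).

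Finally, take two continuous solutions with $|C|\le1$. Let $\varepsilon(t)$ be the largest difference between their $C$ or their $G$ up to time $t$. On any bounded interval the integrated equations give $\varepsilon(t)\le{\rm const}\int_0^t\varepsilon$. Hence the solution is unique.

\section{The cost of an overshoot}

We prove Lemma \ref{over}. Write $x=x_t$, $z=z(x)$, $J=J_x$ and $b=\sqrt{\xi''(1)}$. Suppose that $\mu>\mu_*=2b$, and write $\mu=b(\theta+1/\theta)$ with $0<\theta<1$. Since $\mu\le K$, we have $\theta\ge c$ and
\begin{equation}
\mu-\mu_*=b(1-\theta)^2/\theta\le K(1-\theta)^2 .
\label{theta}
\end{equation}
Put $y=x-(\theta/b)z$. By (\ref{kernel}), $J^*z=b^2x$, so (\ref{flow}) becomes
\begin{equation}
y=\frac\theta b\,(J^*y-\dot x).
\label{yeq}
\end{equation}

We read this equation in a weighted norm. Let $\ell(\tau)$ be the number of leaves of $\tau$, so that $\ell(e)=1$ and $\ell([\tau_1,\dots,\tau_k])=\sum_i\ell(\tau_i)$. For $0<\rho<1$ put
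\[
A_\tau=1-\rho^{\ell(\tau)},\qquad |v|_A^2=\sum_\tau A_\tau v_\tau^2,\qquad d=|x|_A^2 .
\]
By continuity in $\rho$, we can give $d$ any value in $(0,1)$. Additivity of $\ell$ gives
\begin{equation}
|z|_A^2=\xi'(1)-\xi'(1-d)\le b^2d .
\label{zA}
\end{equation}

We claim that
\begin{equation}
|J^*y|_A^2\le[\,b^2+\xi'''(1)\,d\,]\,|y|_A^2 .
\label{JA}
\end{equation}
Take a vector $v$ and a tree $\tau=[\tau_1,\dots,\tau_k]$. Write $A_i,v_i,x_i$ for the values at $\tau_i$, and put $S=\sum_jA_j$ and $S_i=S-A_i$. Since $\prod_{j\ne i}(1-A_j)\le1/(1+S_i)$, for every $i$ we have
\[
A_\tau=1-\prod_j(1-A_j)\ge\frac S{1+S_i} .
\]
By Cauchy--Schwarz,
\[
\frac{(JAv)_\tau^2}{A_\tau}
=\frac{\gamma_k^2}{A_\tau}\Big(\sum_iA_iv_i\prod_{j\ne i}x_j\Big)^2
\le\gamma_k^2\sum_i(1+S_i)\,A_iv_i^2\prod_{j\ne i}x_j^2 .
\]
The sum of the right side over all trees is
\[
\sum_kk\gamma_k^2\,[1+(k-1)d]\,|v|_A^2=[\,b^2+\xi'''(1)\,d\,]\,|v|_A^2 .
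\]
Now $\la Av,J^*y\ra\le|y|_A\big(\sum_\tau(JAv)_\tau^2/A_\tau\big)^{1/2}$, and the supremum over $|v|_A=1$ gives (\ref{JA}).

Choose $d=c(1-\theta)$, with $c$ so small that
\[
\theta\,[1+\xi'''(1)d/b^2]^{1/2}\le1-\frac{1-\theta}2 .
\]
Eqs.~(\ref{yeq}) and (\ref{JA}) then give $|y|_A\le2|\dot x|/(b(1-\theta))$. The definition of $y$ and (\ref{zA}) give $|y|_A\ge(1-\theta)\sqrt d$. Hence $|\dot x|^2\ge c(1-\theta)^5$, and the lemma follows from (\ref{theta}).

\end{document}
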